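# Exact Induction Duals for Finite-State Systems and Their Cost in Auxiliary Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction duality pairs a transition system with a second system whose states are predicates, so that at most one of the two is unsafe. We prove an exact version for finite-state systems and determine its cost.

Given a circuit for an $n$-bit system, we add $O(n^2/\log n)$ bits of history, including a clock that stops runs beyond a completeness threshold. We then construct, in polynomial time, an induction dual that is unsafe exactly when the original system is safe.

Suppose that the auxiliary variables and each predicate must have $m$-bit descriptions, where $n^5\le m\le 2^{n/20}$. We show that $\Theta(n^2/\log m)$ auxiliary bits are necessary and sufficient to handle all $n$-bit systems. The lower bound is unconditional. It allows backward induction, proofs of any length, and prophecy variables that accommodate every state sequence up to the threshold. Its hard systems need not have small circuits. For systems given by circuits, a clock alone does not give polynomial-size exact duals unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.

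## 1 Introduction

Duality in linear programming has three useful properties. The dual is about as large as the primal. Weak duality follows from a local calculation. And the duality is exact: by Farkas' lemma, one of two alternative systems always has a solution.

Tsukada, Unno, Padon and Shoham [18] describe a range of verification algorithms by Lagrangians. Their symmetric Lagrangian for safety rests on *induction duality*, due to Padon et al. [13]. Two transition systems are related by four local conditions, which make an error trace of either system a safety proof for the other. This gives weak duality. It leaves open whether a system has a dual that is both small and *exact*, meaning that one of the two systems is always unsafe.

In [13], dual transitions only add predicates, so the last state of a dual error trace is a safe inductive invariant. A polynomial-time construction of exact duals of that kind would put PSPACE in $\Sigma_2^p$. The formulation in [18, §4.2 and §4.4] drops this restriction. A dual may now *forget* a predicate and prove it again later. We show that this makes small exact duals possible, and we determine how many auxiliary bits the primal system must carry.

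This paper makes the following contributions.

1. **An exact duality theorem** (Theorem 3.1). After adding history registers and a bounded clock, every $n$-bit circuit system has an exact dual computable in polynomial time. Dual states are short lists of clauses, and a step adds or deletes one clause. Dual traces can be very long, so this is not a faster model checker.

2. **An optimal trade-off** (Theorem 5.1 and Corollary 5.5). If auxiliary variables and predicates have $m$-bit descriptions, with $n^5\le m\le2^{n/20}$, then $\Theta(n^2/\log m)$ auxiliary bits are necessary and sufficient in the worst case over all $n$-bit transition relations. In this setting, $O(n)$ auxiliary bits force exponentially large descriptions. By contrast, the Immerman–Szelepcsényi theorem complements reachability with $O(n)$ bits in total.

3. **A sharp hierarchy** (Corollary 5.6). Fix $r\ge1$, and consider systems whose paths have at most $\Lambda$ steps, where $n^{\omega(1)}\le\Lambda\le2^{o(n)}$. With $(r+\frac12)n$ bits of deterministic history, the optimal description size is $\Lambda^{1/r+o(1)}$.

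4. **Necessity for succinct systems** (Theorem 4.1). Even if predicates may be arbitrary circuits of size polynomial in the system's circuit, a clock alone does not give exact duals unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.

Section 2 gives the definitions, and Section 3 constructs the dual. Section 4 proves the conditional lower bound, which introduces an argument used again in Section 5 for the trade-off. Section 6 discusses related work. Logarithms are binary.

## 2 Induction Duality and Auxiliary Variables

### 2.1 Problem Setting

A transition system $T=(S,I,\to,B)$ has states $S$, initial states $I$ and bad states $B$. An *error trace* is a path from $I$ to $B$, and $T$ is *safe* if it has none.

An *$n$-bit system* has $S=\{0,1\}^n$ and $I=\{0^n\}$, and its bad states are those whose first bit is 1. Any Boolean system can be put in this form with two extra bits. A *circuit system* is an $n$-bit system with a circuit deciding $s\to s'$.

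**Definition 2.1** ([18, §4.4]). A system $T^*$, together with a relation $s\models p$ between states of $T$ and states of $T^*$, is an *induction dual* of $T$ if:

- **(ID1)** $s\models p$ whenever $s$ is initial.
- **(ID2)** $s\models p$ whenever $p$ is initial.
- **(ID3)** $s\not\models p$ whenever both are bad.
- **(ID4)** If $s\to s'$, $p\to p'$, $s\models p$, $s\models p'$ and $s'\models p$, then $s'\models p'$.

We call the dual *exact* if exactly one of $T$ and $T^*$ is unsafe.

For an exact dual, the Lagrangian of primal-dual Houdini in [18] has optimal value $1$ if $T$ is safe and $-1$ otherwise. An error trace of the unsafe system is the witness.

### 2.2 Chains

Our main lower bound applies to more than dual traces. It also allows backward steps, in the style of Frenkel et al. [9].

A pair $(Q,Q')$ of sets of states is a *forward step* if $I\cap Q\subseteq Q'$ and, for each transition $s\to s'$ with $s,s'\in Q$, we have $s\in Q'\Rightarrow s'\in Q'$. It is a *backward step* if $B\cap Q\subseteq Q'$ and, for each such transition, $s'\in Q'\Rightarrow s\in Q'$.

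A *chain* is a sequence $S=Q_0,Q_1,\dots,Q_Z$ in which consecutive sets form steps and $Q_Z\cap B=\emptyset$. It is a *forward chain* if all its steps are forward.

**Lemma 2.2.** *Let $(Q,Q')$ be a step, and let a path lie in $Q$ but not entirely in $Q'$. If the step is forward, the first state of the path is outside $Q'$ and is not initial. If the step is backward, the last state is outside $Q'$ and is not bad.*

*Proof.* In a forward step, membership in $Q'$ propagates along the path from its first state, and initial states in $Q$ belong to $Q'$. The backward case is symmetric. ∎

An error trace would therefore remain inside every set of a chain, so a system with a chain is safe. Likewise, every set of a forward chain contains all reachable states.

An error trace $p_0,\dots,p_Z$ of an induction dual gives the forward chain $Q_j=\{s:s\models p_j\}$. This recovers weak duality.

### 2.3 Annotations and Languages

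**Definition 2.3.** An *annotation* $A$ of $S$ consists of a finite set $G$, a binary relation $\Delta$ on the set $S\times G$ of *nodes*, and sets of starting and accepting nodes. A *run* on $s_0\dots s_t$ is a $\Delta$-path $(s_0,g_0)\dots(s_t,g_t)$ from a starting node to an accepting node.

- $A$ has *$h$ bits* if $|G|\le2^h$.
- $A$ has *horizon $\Lambda$* if every sequence $s_0\dots s_t$ with $t\le\Lambda$ has a run.
- $A$ is *deterministic* if each node has at most one $\Delta$-successor with any given state component.

The system $T\otimes A$ has the nodes as its states. Its transitions are the $\Delta$-edges over transitions of $T$. Its initial states are the starting nodes over $I$, and its bad states are the accepting nodes over $B$.

Deterministic annotations include history variables, and general annotations also include prophecy variables [1]. If $T$ has $n$ bits and $A$ has horizon $2^n-1$, then $T\otimes A$ is safe exactly when $T$ is.

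**Definition 2.4.** An *$(h,m)$-language of horizon $\Lambda$* is a set of at most $2^m$ annotations of $\{0,1\}^n$, each with $h$ bits and horizon $\Lambda$. Each annotation $A$ comes with a family $\mathcal P_A$ of at most $2^m$ sets of nodes. The language *proves* $T$ if, for one of its annotations $A$, the system $T\otimes A$ has a chain with $Q_1,\dots,Q_Z\in\mathcal P_A$.

Thus the annotation and each predicate may depend on $T$ arbitrarily, through an $m$-bit description. For example, consider a construction of exact duals in which the annotation, the relation $\models$ and each dual state have $m/2$-bit descriptions. It yields a language that proves all safe systems. No restriction is placed on the dual's transition relation.

## 3 An Exact Dual of Polynomial Size

**Theorem 3.1.** *Let $k$ be a power of two with $2\le k\le2^n$, and let $r\ge1$. There is a deterministic annotation $H$, with $r(n+\log k)$ bits and horizon $k^r-1$, such that for every $n$-bit system $T$ the system $T\otimes H$ has an exact dual with $O(kr^2n^2)$-bit states.*

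*The annotation, the dual state space and $\models$ do not depend on $T$. Given a circuit for $T$, circuits for $T\otimes H$, the dual and $\models$ can be computed in time polynomial in $k$, $r$, $n$ and the circuit size.*

Taking $n\le k<2n$ and $r=\lceil n/\log k\rceil$ gives $O(n^2/\log n)$ history bits and $O(n^5)$ dual bits. The dual is then unsafe exactly when $T$ is safe.

The construction follows Savitch's recursion [16]. The history registers let us express its case distinctions by relatively inductive clauses.

### 3.1 The Construction

The annotation has a clock $t\in[0,k^r)$ and $n$-bit registers $R_0,\dots,R_{r-1}$, all initially zero. A step is allowed only if $t<k^r-1$. A step from state $s$ increments $t$ and copies $s$ into every $R_i$ such that $k^i$ divides the old value of $t$. All nodes are accepting.

For $t\ge1$, let $a_i(t)$ be the largest multiple of $k^i$ strictly below $t$. At time $t$, register $R_i$ holds the state visited at time $a_i(t)$.

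A *cube* is a set of nodes obtained by fixing some bits. Let $\widehat B$ be the cube of bad nodes. A dual state consists of a flag and
$$M=nrk+n+r\log k+2$$
slots. Each slot is empty or holds a cube that omits the initial node. Any other encoding is read as an empty slot.

A node satisfies a dual state if it lies in none of the listed cubes and, when the flag is set, lies outside $\widehat B$. The initial dual state has empty slots and an unset flag. The flagged dual states are bad. Conditions (ID1)–(ID3) are immediate.

A dual transition erases a slot, sets the flag when $\widehat B$ is listed, or writes a cube $c$ into an empty slot by one of these rules.

- **Start.** $c=[\mathrm{clock}=0,\ \mathrm{state}=v]$ with $v\ne0^n$.
- **Non-edge.** $c=[\mathrm{clock}=t,\ R_0=u,\ \mathrm{state}=v]$ with $t\ge1$ and $u\not\to v$.
- **Carry.** The cube $c$ fixes the clock to $t+1$, fixes some whole registers, and fixes nothing else. Obtain $c^-$ by changing the clock to $t$ and replacing each constraint $R_i=u$ with $k^i\mid t$ by $\mathrm{state}=u$. The rule applies if $c^-$ is listed or contradictory.
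- **Logic.** The cube $c$ is contained in a listed cube, or is the union of two listed cubes that differ only in the value of one bit.

Nodes in a Start or Non-edge cube have no predecessors. In Carry, all predecessors of $c$ lie in $c^-$. The remaining transitions do not strengthen the predicate. Hence (ID4) holds for every dual transition, whether reachable or not.

Each rule is checked syntactically, with at most one evaluation of the transition relation of $T$. A cube takes $O(rn)$ bits, which gives the size and time bounds.

### 3.2 Exactness

Say that $c$ is *derivable in space $b$* if, from any list with $b$ empty slots, the dual can reach that list with $c$ added. We use three standard facts about clause space (cf. [7]), for $b\ge2$:

- A cube needing no premise is derivable in space 2.
- A one-premise rule preserves derivability in space $b$.
- If all cubes obtained from $c$ by fixing a given set of $f$ further bits are derivable in space $b$, then $c$ is derivable in space $b+f$.

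For the last fact, split on one bit, keep the first half while deriving the second, and apply Logic.

For $1\le t<k^r$ and $0\le i\le r$, put
$$D_i(t,u,v)=[\mathrm{clock}=t,\ R_i=u,\ \mathrm{state}=v].$$
When $i=r$, we always take $u=0^n$ and omit the constraint on $R_r$. Note that $a_r(t)=0$. For $i\ge1$, let
$$b_i(t)=\lceil(t-a_i(t))/k^{i-1}\rceil\in[1,k].$$

**Lemma 3.2.** *Suppose $T$ has no path of exactly $t-a_i(t)$ steps from $u$ to $v$. Then $D_i(t,u,v)$ is derivable in space $2$ if $i=0$, and in space $2+n((i-1)k+b_i(t))$ if $i\ge1$.*

*Proof.* We use induction on $i$ and then on $t$. The case $i=0$ is Non-edge.

Let $i\ge1$ and $a=a_{i-1}(t)$. Split on the value $w$ of $R_{i-1}$. It suffices to derive each cube $D_i(t,u,v)\cap[R_{i-1}=w]$ with $n$ fewer slots than claimed.

If there is no path of $t-a$ steps from $w$ to $v$, derive $D_{i-1}(t,w,v)$ in space $2+n(i-1)k$ and apply Logic.

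Otherwise there is no path of $a-a_i(t)$ steps from $u$ to $w$. We obtain
$$c=[\mathrm{clock}=a+1,\ R_i=u,\ R_{i-1}=w]$$
by Carry, in one of two ways.

- If $a>a_i(t)$, then $c^-=D_i(a,u,w)$. Here $a_i(a)=a_i(t)$ and $b_i(a)=b_i(t)-1$, so the induction hypothesis gives the required space bound.
- If $a=a_i(t)$, then $u\ne w$. For $i<r$, the cube $c^-$ is contradictory. For $i=r$, it is a Start cube.

No time strictly between $a$ and $t$ is divisible by $k^{i-1}$. Repeated uses of Carry therefore advance the clock in $c$ to $t$ without changing its register constraints. Logic gives the desired cube. ∎

*Proof of Theorem 3.1.* Only exactness remains. Suppose $T\otimes H$ is safe. For every bad $v$ and every $t<k^r$, the cube $[\mathrm{clock}=t,\ \mathrm{state}=v]$ is derivable in space $2+nrk$. This follows from Start when $t=0$, and otherwise from Lemma 3.2 with $i=r$.

Splitting on the clock and the remaining state bits derives $\widehat B$ in space $M$, so the dual can set its flag. If $T\otimes H$ is unsafe, the dual is safe by weak duality. ∎

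## 4 Warmup: A Clock Is Not Enough

A clock removes all cycles, and with them the need for mutual induction. We show that this does not suffice for small duals. Let $\mathrm{Clk}$ be the annotation that only counts steps, up to $2^n-1$.

**Theorem 4.1.** *Suppose that, for every safe circuit system $T$, the system $T\otimes\mathrm{Clk}$ has a forward chain whose sets have circuits of size bounded by a fixed polynomial in the size of $T$. Then $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.*

The conclusion collapses the polynomial hierarchy [19]. Some complexity assumption is unavoidable: if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the set of reachable nodes has a small circuit.

We use the following result of Cai and Furst [5], based on Barrington's theorem [3]. For each $F\in\mathrm{PSPACE}$, there are $E=2^{\mathrm{poly}(|y|)}$ permutations $\pi_{y,1},\dots,\pi_{y,E}$ of $\{0,\dots,4\}$, computable from $(y,i)$ in polynomial time, such that
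$$\Pi_y=\pi_{y,E}\circ\dots\circ\pi_{y,1}$$
moves $0$ exactly when $y\in F$. Here $E$ depends only on $|y|$.

*Proof.* Fix $F\in\mathrm{PSPACE}$ and an input length $\ell$. We may assume $0^\ell\notin F$. Let $D=2^\ell+2$.

*The system.* Take *hubs* $(0,0^\ell)$, $(D,0^\ell)$, and $(t,y)$ for $0<t<D$ and $y\in\{0,1\}^\ell$. Join each hub $(t-1,u)$ to each hub $(t,v)$ by a private path of $2E+1$ steps. A state consists of a location in this graph and a tag $(z_1,z_2)\in\{0,\dots,4\}^2$. Along a private path:

1. The first $E$ steps apply $\pi_{v,1},\dots,\pi_{v,E}$ to $z_2$.
2. The next $E$ steps apply $\pi_{u,E}^{-1},\dots,\pi_{u,1}^{-1}$ to $z_1$.
3. The last step swaps $z_1$ and $z_2$.

Call the tag $(\Pi_y(0),0)$ at hub $(t,y)$ *red*, as well as its images along private paths. These paths permute tags and carry red hub states to red hub states.

A fresh initial state leads to the non-red states of the first hub, and the red state of the last hub leads to a bad state. The red tag at both of these hubs is $(0,0)$, so the system has a circuit of size polynomial in $\ell$. It is safe. All non-red states at locations are reachable, and all red states can reach the bad state.

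The location determines the number of steps from the start. Substitute that number for the clock in the assumed chain. This gives a forward chain $(Q_j)$ of polynomial-size circuits on these states.

*What a predicate reveals.* The *owner* of a state at hub $(t,y)$ is $y$, and its *witness* is $z_1$. After $i$ steps of a private path, the owner and witness are $u,z_1$ if $i\le E$, and $v,z_2$ if $E<i\le2E$. A red state owned by $y$ has witness $\Pi_y(0)$.

Let $K_j$ be the set of owners of states outside $Q_j$. All these states are red. Suppose $K_j\cup K_{j+1}=\{0,1\}^\ell$ for some $j$. Then $y\in F$ exactly when some state outside $Q_j\cap Q_{j+1}$ has owner $y$ and a nonzero witness. This is a nondeterministic circuit of polynomial size, as required.

*Such an index exists.* Assume otherwise. For $t=D-1,\dots,1$, we construct distinct strings $y_t$ and nonempty index intervals $(j_t,j'_t]$, each contained in the previous one, such that:

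- The red state of hub $(t,y_t)$ is outside $Q_{j'_t}$.
- We have $y_t\notin K_{j_t}$, but $y_t\in K_j$ throughout $(j_t,j'_t]$.

Choose $y_{D-1}$ arbitrarily. Its red hub state can reach the bad state, so by Lemma 2.2 it is outside some $Q_{j'_{D-1}}$. Since $K_0=\emptyset$, we can let $j_{D-1}$ be the last earlier index $j$ with $y_{D-1}\notin K_j$.

Given $y_t$, choose $y_{t-1}\notin K_{j_t}\cup K_{j_t+1}$. It differs from all previous strings, because they belong to $K_{j_t+1}$. The red path from $(t-1,y_{t-1})$ to $(t,y_t)$ lies in $Q_{j_t}$ but not in $Q_{j'_t}$. By Lemma 2.2, its first state is excluded at some $j'_{t-1}\in(j_t,j'_t]$. Let $j_{t-1}\ge j_t$ be the last earlier index $j$ with $y_{t-1}\notin K_j$.

We obtain $2^\ell+1$ distinct strings of length $\ell$, a contradiction. ∎

## 5 The Optimal Number of Auxiliary Bits

**Theorem 5.1.** *Let $100\le n\le m$ and $d\ge1$. Put*
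$$\kappa=2^{12}m,\qquad q=2\kappa+1,\qquad L=3(2q)^{d-1},\qquad N=Lm.$$
*Consider an $(h,m)$-language of horizon $L+1$. Let $\lambda=d$ if all its annotations are deterministic, and $\lambda=\lceil d/2\rceil$ otherwise. If*
$$0\le h<\lambda(n-9\log N),$$
*then the language fails to prove some safe $n$-bit system whose paths have at most $L+1$ steps.*

The proof has three parts. We first show that a small annotation cannot keep track of nearby states at all $d$ time scales. At a scale where it fails, we plant a random safe system. Finally, we show that a chain for this system must retain too much information at once.

The hypotheses give $N\ge300$, $h\le N$ and $2^n>N^9$. Set
$$W=\lfloor2^{n-3}/N^2\rfloor,\qquad\delta=N^5/W.$$
Then $W\ge2^n/N^3$ and $\delta\le N^8/2^n\le1/N$.

Until Section 5.4, fix one annotation $A$ of the language. Let $\mathcal P$ be $\mathcal P_A$ together with the empty and full sets. Also fix disjoint *layers* $V_1,\dots,V_L$, each consisting of $W$ states that are neither initial nor bad. Put $V_0=\{0^n\}$ and $V_{L+1}=\{1^n\}$.

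### 5.1 A Scale at Which the Annotation Loses Track

For a word $x\in V_1\times\dots\times V_L$, choose the lexicographically least run on the sequence $0^n,x_1,\dots,x_L,1^n$, using a fixed order on $G$. Write $\nu_t(x)$ for its node at time $t$. Runs can be spliced at a common node, so minimality gives:

> **(R)** The node $\nu_t(x)$ and the letters after time $t$ determine all later nodes. The node $\nu_t(x)$ and the letters before time $t$ determine all earlier nodes.

Partition $\{1,\dots,L\}$ hierarchically. A *level-1 interval* consists of three consecutive times, and its *blocks* are singletons. A *level-$(\ell+1)$ interval* consists of $q$ consecutive blocks. Each of these is the union of two consecutive level-$\ell$ intervals, called its *halves*. The whole range has level $d$, and there are at most $L$ intervals in total.

The *anchor* of a block is the last time of its first half, or its only time if it is a singleton. A *position* on a block $C$ is a pair
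$$(x|_C,\ \nu_{\mathrm{anchor}(C)}(x))$$
arising from some word $x$. Positions $(\sigma,\nu)$ and $(\sigma',\nu')$ on consecutive blocks of an interval are *neighbours* if there is a $\Delta$-path from $\nu$ to $\nu'$ whose states follow $\sigma\sigma'$ between the anchors. Fix one such path and call it their *link*.

The *density* of a set of words on $C$ is its size divided by $W^{|C|}$.

For each interval $J$, prune its positions one at a time. Remove a position $\pi$ if there is an adjacent block of $J$ on which the words of its remaining neighbours have density less than $\delta$. Record that block and that set $F(\pi)$ of words. The positions left when pruning stops form the *core* of $J$.

**Lemma 5.2.** *For some interval $J$, the words of the core positions on its first block have density at least $\delta$.*

*Proof.* Call $x$ *exceptional* if, in every interval, some position of $x$ is pruned. We show that at most half of all words are exceptional.

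Given an exceptional $x$, start with the interval $J_d=\{1,\dots,L\}$. In $J_\ell$, let $\pi_\ell$ be the position of $x$ that is pruned first. Let $C_\ell$ be its block and $U_\ell$ the recorded adjacent block. The position of $x$ on $U_\ell$ is a neighbour of $\pi_\ell$ and was still present, so
$$x|_{U_\ell}\in F(\pi_\ell).\tag{1}$$

If $\ell>1$, let $J_{\ell-1}$ be a half of $C_\ell$. Take the first half if $A$ is deterministic or $U_\ell$ is to the left of $C_\ell$. Otherwise take the second half.

The process ends with $C_1=\{t\}$. The blocks $U_\ell$ are pairwise disjoint and omit $t$. Those that meet $C_\ell$ are exactly $U_1,\dots,U_{\ell-1}$.

Fix $t$, the $d$ sides on which the $U_\ell$ lie, and the $G$-component of $\nu_t(x)$. There are at most $L2^d2^h$ choices, and each determines all the blocks above. If $A$ is deterministic, *hide* all $U_\ell$. Otherwise hide those on a majority side. At least $\lambda$ blocks are hidden.

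Fix the unhidden letters, and reveal the hidden blocks in increasing order of $\ell$. We claim that $\pi_\ell$ is determined just before a hidden $U_\ell$ is revealed. Its word $x|_{C_\ell}$ is known, and so is $\nu_t(x)$. This settles $\ell=1$. For $\ell>1$, we recover the node at the anchor as follows.

- If $A$ is deterministic, the anchor is at or after $t$. Run $A$ forward inside $C_\ell$.
- If the left blocks are hidden, the anchor is at or after $t$, and all letters after $t$ are known. Apply (R).
- If the right blocks are hidden, the anchor is before $t$, and all letters before $t$ are known. Apply (R).

By (1), each hidden block is thus confined to a known set of density less than $\delta$. The fraction of exceptional words is at most
$$L2^d2^h\delta^\lambda\le L4^\lambda N^{-\lambda}\le4/m\le1/2.$$

Consequently, for some $J$, at least a $1/(2L)$ fraction of all words have all their positions in $J$ in the core. Since $1/(2L)\ge\delta$, the lemma follows. ∎

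### 5.2 A Random Safe System

For any interval $J$, define a random system $T_J$ as follows. Its distribution does not depend on $A$.

On each block of $J$, draw $M=\lfloor W/(12L)\rfloor$ independent uniform words. Colour each one white or red by an independent fair coin. Keep a word if it shares no state with any earlier draw. The kept words are pairwise disjoint, and we call them *tracks*.

All transitions go from one layer to the next. They are:

- the steps along each track;
- the steps from the end of a track to the start of any track on the next block of $J$, except from white to red;
- the steps from the layer before $J$ to the starts of white tracks on the first block;
- the steps from the ends of red tracks on the last block to the layer after $J$;
- all steps between consecutive layers that are both outside $J$.

A path from $0^n$ stays on white tracks within $J$, and so cannot pass through $J$. Hence $T_J$ is safe.

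Now let $J$ be as in Lemma 5.2. A core position is *active* if its word is a track, and it inherits that track's colour. Links between active positions of the same colour are paths of $T_J\otimes A$.

A white active position on the first block comes from the run on some word. The initial part of that run is a path in $T_J\otimes A$ from an initial node to the position's node. Similarly, a red active position on the last block has a path to a bad node. Fix these paths and call them *stems*.

For a set $Q$ of nodes, define a graph $\Gamma(Q)$ on the tracks. Two tracks are adjacent if some link between active positions with these tracks is not contained in $Q$. This graph does not depend on the colours.

The number of blocks is odd. Let $\Gamma_{\rm left}(Q)$ be the restriction of $\Gamma(Q)$ to the blocks up to and including the middle one. Define $\Gamma_{\rm right}(Q)$ symmetrically. Every edge belongs to one of these two graphs. An edge is white, or red, if both its ends are.

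**Lemma 5.3.** *With probability at least $1/2$, the following hold.*

1. *There is a white active position on the first block. Every core position has, on each adjacent block of $J$ and in each colour, active neighbours with more than $2\kappa$ distinct tracks.*
2. *Let $Q\in\mathcal P$, and let $\Gamma'$ be $\Gamma(Q)$, $\Gamma_{\rm left}(Q)$ or $\Gamma_{\rm right}(Q)$. If $c$ tracks cover all white edges of $\Gamma'$, or all its red edges, then $\Gamma'$ has a vertex cover of size at most $\max(128m,16c)$.*

*Proof.* We use two Chernoff bounds (see [12]). A sum $X$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge z]\le2^{-z}$ for $z\ge6\mu$.

For (1), fix a colour and a set $F$ of words on one block, with density $\varphi\ge\delta$. For a draw $y$, let $Y_y$ be the density of the set of words in $F$ that share a state with $y$. Then $Y_y\le L/W$ and $\mathbb E Y_y\le\varphi L/W$. The sum over all draws has mean at most $\varphi/12$. It therefore reaches $\varphi/2$ with probability at most $2^{-\delta W/(2L)}$.

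While the partial sum is below $\varphi/2$, the next draw is in $F$, is kept and has the chosen colour with conditional probability at least $\delta/4$. By comparison with a binomial variable, the probability of obtaining fewer than $\delta M/8$ such tracks is at most
$$2^{-\delta W/(2L)}+e^{-\delta M/32}\le2\cdot2^{-N^4/768}.$$
Here we used $\delta M\ge N^4/24$, which also gives $\delta M/8>2\kappa$.

There are at most $L2^{nL+h}\le2^{3N}$ positions in $J$. Apply the estimate, in both colours, to the words of the core neighbours on each side of each core position, and to the set in Lemma 5.2. The total failure probability is less than $1/4$.

For (2), condition on the tracks, and fix a maximal matching in each graph $\Gamma'$. If it has $\mu\ge64m$ edges, then it has more than $\mu/8$ edges of each colour, except with probability $2e^{-\mu/32}\le2e^{-2m}$. The total failure probability is at most $6(2^m+2)e^{-2m}<1/4$.

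Outside this event, a cover of one colour by $c$ tracks forces $\mu\le\max(64m,8c)$. The ends of the matching form the required vertex cover. ∎

### 5.3 No Chain Exists

**Lemma 5.4.** *If the conclusions of Lemma 5.3 hold, then $T_J\otimes A$ has no chain in $\mathcal P$.*

*Proof.* Suppose $(Q_j)$ is such a chain. By appending a backward step, we may assume that it ends with $\emptyset$. All positions in this proof are active. A position is *excluded at $j$* if its node is outside $Q_j$.

Call a position *protected* if it is white and at or before the middle block, or red and at or after the middle block. Protected positions exist by Lemma 5.3(1). Let $j^*\ge1$ be the first index at which one is excluded.

*Small covers before $j^*$.* Consider all stems, the white links up to the middle block, and the red links from the middle block onward. Each of these paths starts at an initial node or a protected position, and ends at a bad node or a protected position. By Lemma 2.2, they all lie in $Q_j$ for every $j<j^*$.

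Thus $\Gamma_{\rm left}(Q_j)$ has no white edge, and $\Gamma_{\rm right}(Q_j)$ has no red edge. By Lemma 5.3(2), $\Gamma(Q_j)$ has a vertex cover $K_j$ of size at most $256m$. Take $K_0=\emptyset$.

*A small cover at $j^*$.* Suppose the step into $Q_{j^*}$ is forward. Take a white link whose two tracks are outside $K_{j^*-1}$. Extend it leftward through white positions with tracks outside $K_{j^*-1}$, and then prepend a stem. The resulting path starts at an initial node and lies in $Q_{j^*-1}$. By Lemma 2.2, it lies in $Q_{j^*}$.

Hence $K_{j^*-1}$ covers the white edges of $\Gamma(Q_{j^*})$. If the step is backward, the symmetric argument applies to the red edges. In either case, Lemma 5.3(2) gives a vertex cover $K_{j^*}$ of size at most $16\cdot256m=\kappa$.

For $j\le j^*$, we now have
$$(\sigma,\nu)\text{ is excluded at }j\quad\Longrightarrow\quad\sigma\in K_j.\tag{2}$$
Indeed, every link at this position contains $\nu$, so $\sigma$ has more than $\kappa$ neighbours in $\Gamma(Q_j)$.

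The rest of the argument is symmetric under reversing time and exchanging colours. We may therefore assume that a white protected position $\pi_0$ is excluded at $j^*$.

*Case 1: $J$ has level 1.* Links are single edges. Choose a white neighbour on each side of $\pi_0$, with tracks outside $K_{j^*-1}\cup K_{j^*}$. If $\pi_0$ is on the first block, use its stem on the left instead.

By (2) and the minimality of $j^*$, the resulting path lies in $Q_{j^*-1}$. It does not lie in $Q_{j^*}$. However, its last node is in $Q_{j^*}$, and its first node is initial or in $Q_{j^*}$. This contradicts Lemma 2.2.

*Case 2: $J$ has $2\kappa+1$ blocks.* We construct white positions $\pi_0,\dots,\pi_\kappa$ with distinct tracks $\sigma_0,\dots,\sigma_\kappa$. We also construct nonempty index intervals $(j_i,j'_i]\subseteq(0,j^*]$, each contained in the previous one, such that:

- $\pi_i$ is on one of the first $\kappa+1+i$ blocks, and is excluded at $j'_i$.
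- $\sigma_i\notin K_{j_i}$, but $\sigma_i\in K_j$ throughout $(j_i,j'_i]$.

Put $j'_0=j^*$, and let $j_0$ be the last earlier index with $\sigma_0\notin K_{j_0}$.

Given $\pi_i$ with $i<\kappa$, choose a white neighbour on each side, with tracks outside $K_{j_i}\cup\{\sigma_0,\dots,\sigma_i\}$. This set has at most $2\kappa$ elements. A block to the right exists because $\kappa+1+i\le2\kappa$. On the first block, again use the stem on the left.

The resulting path lies in $Q_{j_i}$, because its tracks avoid the cover $K_{j_i}$ and stems lie in $Q_j$ for $j<j^*$. It does not lie in $Q_{j'_i}$. Let $j'_{i+1}\in(j_i,j'_i]$ be the first index after $j_i$ at which the path is not contained in the current set.

By Lemma 2.2, one of the chosen neighbours is excluded at $j'_{i+1}$. Call it $\pi_{i+1}$. Its track lies in $K_{j'_{i+1}}$ by (2), but not in $K_{j_i}$. Let $j_{i+1}\ge j_i$ be the last index before $j'_{i+1}$ at which the track is outside the cover. This completes the construction.

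Now $K_{j'_\kappa}$ contains all $\kappa+1$ tracks, a contradiction. ∎

### 5.4 The Trade-Off

*Proof of Theorem 5.1.* Choose $J$ uniformly among the intervals, and then sample $T_J$. By Lemmas 5.2–5.4, for each fixed annotation $A$, the system $T_J\otimes A$ has no chain in $\mathcal P_A$ with probability at least $1/(2L)$.

Let $T$ be the union of $2N$ independent samples, on disjoint layers and sharing only $0^n$ and $1^n$. There is room because $2NLW\le2^{n-2}$. The system $T$ is safe, and its paths have at most $L+1$ steps.

Removing transitions preserves chains, so a chain for $T\otimes A$ is a chain for every sample. One exists in $\mathcal P_A$ with probability at most
$$(1-1/(2L))^{2Lm}\le e^{-m}<2^{-m}.$$
A union bound over the annotations completes the proof. ∎

**Corollary 5.5.** *For large $n$ and $n^5\le m\le2^{n/20}$, the least $h$ for which some $(h,m)$-language of horizon $2^n-1$ proves every safe $n$-bit system is*
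$$\Theta(n^2/\log m).$$
*The upper bound is attained by exact duals and a single deterministic annotation.*

*Proof.* For the upper bound, use Theorem 3.1 with $k=\Theta(m^{1/6})$ and $r=\lceil n/\log k\rceil$. Dual states have $O(kn^4)=O(m^{29/30})$ bits, and the annotation has $O(n^2/\log m)$ bits.

For the lower bound, take
$$d=\left\lfloor\frac{n}{18\log(2^{15}m)}\right\rfloor\ge1.$$
Then $N\le(2^{15}m)^d\le2^{n/18}$. Theorem 5.1 gives $h\ge dn/4$. ∎

**Corollary 5.6.** *Fix $r\ge1$, and let $n^{\omega(1)}\le\Lambda\le2^{o(n)}$. Consider $((r+\frac12)n,m)$-languages of horizon $\Lambda$ with deterministic annotations. The least $m$ for which one of them proves all safe $n$-bit systems with paths of at most $\Lambda$ steps lies between $\Omega(\Lambda^{1/r})$ and $O(n^2\Lambda^{1/r})$.*

*Proof.* For the upper bound, use Theorem 3.1 with the least power of two $k$ such that $k^r>\Lambda$.

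For the lower bound, replace $m$ by $\max(m,n)$ and put $d=r+1$. If $L+1\le\Lambda$, then $N\le\Lambda^2$. Theorem 5.1 would then require $(r+1)(n-o(n))$ auxiliary bits. Hence $3(2q)^r+1>\Lambda$, and $\max(m,n)=\Omega(\Lambda^{1/r})$. Since $\Lambda$ is superpolynomial in $n$, the bound holds for $m$. ∎

## 6 Related Work and Concluding Remarks

Induction duality is due to Padon et al. [13], and the abstract version studied here is due to Tsukada et al. [18]. Those papers use it to organize proof search and to guarantee progress. Our results concern the existence and size of exact duals. Blocking cubes by relative induction is familiar from IC3 [4]. Feldman et al. [8] prove query lower bounds for finding invariants, whereas our bounds hold even when search is free.

Frenkel et al. [9] show that backward reasoning and prophecy let incremental proofs use formulas of simpler shape. Corollary 5.5 shows that backward steps and nondeterministic annotations improve the worst-case number of auxiliary bits by at most a constant factor. Their prophecy rule may rely on a separate soundness proof for the given system. Such rules are outside Definition 2.3.

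The upper bound adapts Savitch's recursion [16], and measuring the information held at one time follows work on proof space [2, 7]. The nested "last index" arguments are in the tradition of pebbling lower bounds [14].

The nearest complexity-theoretic analogue we know is the theorem of Grigni and Sipser [10] that the Immerman–Szelepcsényi theorem [11, 17] fails for monotone computation. Savitch-type lower bounds are also known for monotone switching networks [15] and node-named jumping automata [6]. Those results bound a device that decides reachability. Theorem 5.1 bounds the auxiliary state of the system being verified, and it remains nontrivial when the prover has $2^{\Omega(n)}$ bits of memory and unlimited time.

Two questions remain open. One is whether, under a standard complexity assumption, nearly quadratic history is necessary when predicates may be polynomially large in the system's circuit. Theorem 4.1 settles only the case of a clock. The other is whether prophecy can improve the exponent $1/r$ in Corollary 5.6.

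## References

1. M. Abadi and L. Lamport. The existence of refinement mappings. *Theoretical Computer Science*, 1991.
2. M. Alekhnovich, E. Ben-Sasson, A. Razborov and A. Wigderson. Space complexity in propositional calculus. *SIAM Journal on Computing*, 2002.
3. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.
4. A. Bradley. SAT-based model checking without unrolling. *VMCAI*, 2011.
5. J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. *International Journal of Foundations of Computer Science*, 1991.
6. J. Edmonds, C. K. Poon and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing*, 1999.
7. J. L. Esteban and J. Torán. Space bounds for resolution. *Information and Computation*, 2001.
8. Y. Feldman, N. Immerman, M. Sagiv and S. Shoham. Complexity and information in invariant inference. *POPL*, 2020.
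9. E. Frenkel, K. McMillan, O. Padon and S. Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. *PLDI*, 2026. arXiv:2604.15266.
10. M. Grigni and M. Sipser. Monotone complexity. In *Boolean Function Complexity*, Cambridge University Press, 1992.
11. N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing*, 1988.
12. M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
13. O. Padon, J. Wilcox, J. Koenig, K. McMillan and A. Aiken. Induction duality: primal-dual search for invariants. *POPL*, 2022.
14. W. Paul, R. Tarjan and J. Celoni. Space bounds for a game on graphs. *Mathematical Systems Theory*, 1977.
15. A. Potechin. Bounds on monotone switching networks for directed connectivity. *Journal of the ACM*, 2017.
16. W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 1970.
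17. R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica*, 1988.
18. T. Tsukada, H. Unno, O. Padon and S. Shoham. A primal-dual perspective on program verification algorithms. *POPL*, 2025. Extended version: arXiv:2501.01512.
19. C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 1983.
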